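# A SHORT PROOF OF CORRECTED HIGHER-ORDER OPTIMALITY CONDITIONS IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** D. V. Luu stated a necessary condition of order $n$ for local weak minima of multiobjective problems with a cone constraint, a set constraint and Gâteaux differentiable data. We show that the statement, taken literally, is false for every $n$. We then give a proof of a few lines, in arbitrary normed spaces, under a one-sided condition on the Taylor remainders along a tangent arc. This condition is weaker than the estimate used tacitly in the original proof, and it is automatic for Hadamard or Fréchet differentiable data. For arcs with nonzero initial velocity, no weaker condition on the remainders suffices. Luu's sufficient conditions in finite dimension also fail for Gâteaux differentiable data, and we prove them for Hadamard differentiable data.

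**Keywords** Higher-order tangent vectors, Taylor remainder, local weak minimum, strict local Pareto minimum of order $n$.

## 1 Introduction

A classical way to obtain necessary conditions is to observe that no admissible variation can strictly improve both the objective and the constraints. The idea goes back at least to Dubovitskii and Milyutin [2], and Hoffmann and Kornstaedt [5] developed it for variations of higher order. Conditions in terms of higher-order tangent vectors were given by Constantin [1], Penot [8] and Gorokhovik [4]. In particular, [4, Theorem 1] treats scalar, Fréchet differentiable objectives under a set constraint. Luu [7] stated necessary conditions for vector objectives with an additional cone constraint, assuming only Gâteaux differentiability. He also stated sufficient conditions for the strict minima of Jiménez [6].

The main result of [7], its Theorem 3.1, **cannot be proved as stated, because it is false**. Gâteaux differentiability controls the Taylor remainder along each fixed line, whereas the proof in [7] uses this estimate along a curve. The failure of the chain rule for Gâteaux derivatives is well known (see, e.g., [3]). Example 4.1 below adapts the familiar parabola construction to refute all four theorems of [7], at every order.

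The aim of this paper is to give a short proof of the theorem with the missing assumption made explicit. Our Theorem 3.1 adds one hypothesis, called (R), which holds whenever the expansions used in [7] are valid. Proposition 3.3 shows that, for an arc with nonzero initial velocity, (R) is exactly what must be asked of the remainders.

The proof follows the classical idea above. The simplification comes from relaxing Luu's equalities $H_j^f=0$ to inclusions $H_j^f\in -Q$, which gives the objective and the constraint the same form. One inclusion, used twice, then replaces the feasibility argument and the separate limit argument of [7]. The theorem on Pareto minima, proved again from the beginning in [7] through an auxiliary scalar problem, becomes a special case. No optimality theorem from the literature is used.

## 2 Notions and definitions

All spaces are real normed spaces, and $d(x;D)$ is the distance from $x$ to $D$. For a convex cone $K$ we use the elementary inclusion

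$$K+\lambda\operatorname{int}K\subset\operatorname{int}K\qquad(\lambda>0).\tag{1}$$

We write $y(t)\in -K+o(t^p)$ when $d(y(t);-K)=o(t^p)$.

Let $\bar x\in C\subset X$. A vector $v_n$ belongs to the *$n$th order tangent cone* $T^n_{\bar x}C$, with *associated vectors* $v_1,\dots,v_{n-1}$, if there are points $x(t)\in C$, defined for small $t>0$, such that

$$x(t)=\bar x+tv_1+\frac{t^2}{2!}v_2+\dots+\frac{t^n}{n!}v_n+o(t^n).\tag{2}$$

We call $x(\cdot)$ a *tangent arc* for $v_1,\dots,v_n$. It need not be continuous. The cone $T_{\bar x}C:=T^1_{\bar x}C$ is closed, and it contains $C-\bar x$ when $C$ is convex.

As in [7], a mapping $F$ on $X$ is *$p$-times Gâteaux differentiable* at $\bar x$ if there are continuous symmetric $k$-linear mappings $F^{(k)}(\bar x)$, $1\le k\le p$, for which the remainder

$$R^F_p(x):=F(x)-F(\bar x)-\sum_{k=1}^p\frac1{k!}F^{(k)}(\bar x)(x-\bar x)^k\tag{3}$$

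satisfies $R_p^F(\bar x+tv)=o(t^p)$ as $t\to0$, for each fixed $v$. We call the sum in (3) the Taylor polynomial of $F$. We say that $F$ is *$p$-times Hadamard differentiable* at $\bar x$ if, in addition, for each $v$,

$$t^{-p}R^F_p(\bar x+tu)\to0\qquad\text{as }t\downarrow0,\ u\to v.$$

Every $p$-times Fréchet differentiable mapping has this property, since its remainder is $o(\|x-\bar x\|^p)$.

For $1\le j\le p\le n$, the expression $H^F_j=H^F_j(\bar x;v_1,\dots,v_j)$ used in [7], following [1], is

$$H_j^F=\sum_{k=1}^j\frac{j!}{k!}\sum_{\substack{i_1+\dots+i_k=j\\ i_1,\dots,i_k\ge1}}\frac{F^{(k)}(\bar x)(v_{i_1},\dots,v_{i_k})}{i_1!\cdots i_k!}.$$

By multilinearity, $H_j^F/j!$ is the coefficient of $t^j$ when $\sum_i t^iv_i/i!$ is substituted for $x-\bar x$ in the Taylor polynomial. Continuous multilinear mappings are bounded, so the error term in (2) changes the value of this polynomial by $o(t^n)$. Thus, along a tangent arc, (3) reads

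$$F(x(t))-F(\bar x)=\sum_{j=1}^p\frac{t^j}{j!}H^F_j+R^F_p(x(t))+o(t^p).\tag{4}$$

No estimate of the remainder has been used here.

## 3 Higher-order necessary optimality conditions

Let $f:X\to Y$, $g:X\to Z$ and $C\subset X$. Let $Q\subset Y$ and $S\subset Z$ be closed convex cones with nonempty interiors. Consider Problem (MP1):

$$\min f(x)\quad\text{s.t.}\quad x\in M_1:=\{x\in C: g(x)\in -S\}.$$

A point $\bar x\in M_1$ is a *local weak minimum* if no $x\in M_1$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$. Replacing $\operatorname{int}Q$ by $Q\setminus\{0\}$ defines a *local Pareto minimum*.

Throughout this section, $f$ is $n$-times and $g$ is $m$-times Gâteaux differentiable at $\bar x$, with $1\le m\le n$. Our additional hypothesis concerns a tangent arc $x(\cdot)$.

**(R)** *Along some sequence $t\downarrow0$, both*

$$R^f_n(x(t))\in-Q+o(t^n)\qquad\text{and}\qquad R^g_m(x(t))\in-S+o(t^m).$$

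The proof in [7] takes these remainders to be $o(t^n)$ and $o(t^m)$ as $t\downarrow0$, which implies (R). If $f$ and $g$ are $n$-times and $m$-times Hadamard (or Fréchet) differentiable, then every tangent arc satisfies (R), because $(x(t)-\bar x)/t\to v_1$. For a straight arc $x(t)=\bar x+tv_1$, Gâteaux differentiability already gives (R).

**Theorem 3.1** *Let $\bar x$ be a local weak minimum of (MP1). Let $v_n\in T^n_{\bar x}C$, with associated vectors $v_1,\dots,v_{n-1}$, have a tangent arc satisfying (R). If*

$$H^g_k\in-S\quad(1\le k<m),\qquad H^g_m\in-\operatorname{int}S,\tag{5}$$

$$H^f_j\in-Q\quad(1\le j<n),\tag{6}$$

*then $H^f_n\notin-\operatorname{int}Q$.*

**Proof** Suppose that $H_n^f\in-\operatorname{int}Q$, and let $t\downarrow0$ along the sequence in (R). By (4), (6) and (R), followed by (1), we have for small $t$

$$f(x(t))-f(\bar x)\ \in\ -Q+\frac{t^n}{n!}\bigl(H^f_n+o(1)\bigr)\ \subset\ -\operatorname{int}Q .$$

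By (5), the same line holds with $(g,S,m)$ in place of $(f,Q,n)$. Since $g(\bar x)\in-S$ and $x(t)\in C$, the points $x(t)$ are feasible. They tend to $\bar x$, contradicting local weak minimality. $\square$

The hypothesis $H^f_j=0$ $(j<n)$ of [7, Theorem 3.1] is a special case of (6). The wider form (6) also gives the corrected version of [7, Theorem 3.2] at once.

**Theorem 3.2** *Let $Y=\mathbb R^r$, $Q=\mathbb R^r_+$ and $s\in\{1,\dots,r\}$, and let $\bar x$ be a local Pareto minimum of (MP1). Let $v_1,\dots,v_n$ have a tangent arc satisfying (R). Assume (5) and*

$$H_j^{f_k}\le0\quad(1\le j<n,\ 1\le k\le r),\qquad H_n^{f_k}<0\quad(k\ne s).$$

*Then $H_n^{f_s}\ge0$.*

**Proof** The point $\bar x$ is also a local weak minimum. By Theorem 3.1, some coordinate of $H_n^f$ is nonnegative, and it can only be the $s$th. $\square$

The next result is not needed for the proofs above. It shows that, for an arc with $v_1\neq0$, every pair of remainders violating (R) occurs in a counterexample to the statement in [7].

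**Proposition 3.3** *Let $x(\cdot)$ be a tangent arc with $v_1\ne0$ for which (R) fails. Then there are mappings $\tilde f,\tilde g$ with the same remainders as $f,g$, and a set $\tilde C\subset C$ containing $\bar x$ and $x(t)$ for all small $t$, such that $\bar x$ is a local weak minimum of (MP1) with data $\tilde f,\tilde g,\tilde C$, although*

$$H_k^{\tilde g}=0\ \ (k<m),\qquad H_m^{\tilde g}\in-\operatorname{int}S,\qquad H_j^{\tilde f}=0\ \ (j<n),\qquad H_n^{\tilde f}\in-\operatorname{int}Q.$$

**Proof** Since (R) fails, there are $c,\tau>0$ such that, for each $t\in(0,\tau)$,

$$d\bigl(R^f_n(x(t));-Q\bigr)>ct^n\quad\text{or}\quad d\bigl(R^g_m(x(t));-S\bigr)>ct^m.\tag{7}$$

By the Hahn–Banach theorem, there is a continuous linear functional $\ell$ with $\ell(v_1)=1/2$. Decrease $\tau$ so that $|\ell(x(t)-\bar x)|\le t$ on $(0,\tau)$. Choose $y\in\operatorname{int}Q$ and $z\in\operatorname{int}S$ of norm at most $c$, and put

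$$\tilde f(x)=R_n^f(x)-\ell(x-\bar x)^n\,y,\qquad \tilde g(x)=R_m^g(x)-\ell(x-\bar x)^m\,z,$$

$$\tilde C=\{\bar x\}\cup\{x(t):0<t<\tau\}.$$

Both mappings vanish at $\bar x$ and have the required remainders. By (7), for each $t\in(0,\tau)$ either $\tilde f(x(t))\notin-Q$ or $\tilde g(x(t))\notin-S$. Hence $\bar x$ is a local weak minimum. Along the arc, the Taylor polynomials of $\tilde f$ and $\tilde g$ equal $-(t/2)^ny+o(t^n)$ and $-(t/2)^mz+o(t^m)$. Their coefficients give the stated relations. $\square$

## 4 Higher-order sufficient optimality conditions

Now let $\dim X<\infty$, and let $h$ map $X$ into a normed space $W$. The closed convex cones $Q$ and $S$ may have empty interior. Consider Problem (MP2):

$$\min f(x)\quad\text{s.t.}\quad x\in M_2:=\{x\in C:g(x)\in-S,\ h(x)=0\}.$$

A point $\bar x\in M_2$ is a *strict local Pareto minimum of order $n$* [6] if, for some $\alpha>0$ and all $x\in M_2$ near $\bar x$,

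$$d\bigl(f(x)-f(\bar x);-Q\bigr)\ge\alpha\|x-\bar x\|^n.$$

Let $U$ be the set of unit vectors in $T_{\bar x}C$. For $g$ and $h$ differentiable at $\bar x$, put

$$U_0=\{v\in U:\ g'(\bar x)v\in-\operatorname{cl}\operatorname{cone}(S+g(\bar x)),\ h'(\bar x)v=0\}.$$

The next two results are Theorems 4.1 and 4.2 of [7], with Hadamard differentiability in place of Gâteaux differentiability. The first proof condenses Luu's compactness argument. The second theorem follows from the first without repeating that argument.

**Theorem 4.1** *Let $C$ be convex and $\bar x\in M_2$. Let $f$ be $n$-times, and $g,h$ once, Hadamard differentiable at $\bar x$. Suppose that*

(i) *$f^{(j)}(\bar x)(v)^j\in Q$ for all $v\in U$ and $1\le j<n$;*

(ii) *$f^{(n)}(\bar x)(v)^n\notin-Q$ for all $v\in U_0$.*

*Then $\bar x$ is a strict local Pareto minimum of order $n$ of (MP2).*

**Proof** Otherwise there are feasible points $x_i=\bar x+t_iu_i$, with $t_i\downarrow0$ and $\|u_i\|=1$, such that $f(x_i)-f(\bar x)\in-Q+o(t_i^n)$. Convexity gives $u_i\in U$, and by compactness we may assume that $u_i\to v\in U$. The difference quotients of $g$ and $h$ along $x_i$ tend to $g'(\bar x)v$ and $h'(\bar x)v$, so feasibility gives $v\in U_0$. By (i),

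$$\frac{t_i^n}{n!}f^{(n)}(\bar x)(u_i)^n=f(x_i)-f(\bar x)-\sum_{j=1}^{n-1}\frac{t_i^j}{j!}f^{(j)}(\bar x)(u_i)^j+o(t_i^n)\ \in\ -Q+o(t_i^n).$$

Dividing by $t_i^n$ and passing to the limit gives $f^{(n)}(\bar x)(v)^n\in-Q$, contrary to (ii). $\square$

**Theorem 4.2** *Let $Y=\mathbb R^r$ and $Q=\mathbb R^r_+$, and let $C,\bar x,g,h$ be as in Theorem 4.1. Suppose that one component $f_s$ is $n$-times Hadamard differentiable at $\bar x$, that $f_s^{(j)}(\bar x)(v)^j\ge0$ on $U$ for $1\le j<n$, and that $f_s^{(n)}(\bar x)(v)^n>0$ on $U_0$. Then $\bar x$ is a strict local Pareto minimum of order $n$ of (MP2).*

**Proof** Apply Theorem 4.1 to $f_s$ and the cone $\mathbb R_+$. Then use $d(y;-\mathbb R^r_+)\ge d(y_s;-\mathbb R_+)$, valid for the Euclidean norm. $\square$

Our final example shows that all four theorems fail under Gâteaux differentiability alone.

**Example 4.1** Fix $1\le m\le n$. Let $X=\mathbb R^2$, $Y=Z=\mathbb R$, $Q=S=\mathbb R_+$ and $\bar x=0$. Choose $\chi\in C^\infty(\mathbb R)$ with compact support in $(0,\infty)$ and $\chi(1)=1$. Define

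$$\psi(x_1,x_2)=x_1^n\bigl(1-\chi(x_2/x_1^2)\bigr)\quad(x_1\ne0),\qquad\psi(0,x_2)=0.$$

This function is continuous, is smooth away from the origin, and vanishes on the half-parabola $P=\{(t,t^2):t\ge0\}$.

For each fixed $v=(a,b)$ we have $\psi(tv)=(ta)^n$ when $|t|$ is small. This is clear if $a=0$. If $a\neq0$, the argument $b/(ta^2)$ of $\chi$ is either zero or tends to infinity in modulus. Hence $\psi$ is $n$-times Gâteaux differentiable at $0$, with Taylor polynomial $x_1^n$.

(a) Take $C=P$, $f=-\psi$ and $g(x)=-x_1^m$. Every point of $C$ is feasible and $f=0$ on $C$, so $0$ is both a weak and a Pareto minimum. Along the tangent arc $x(t)=(t,t^2)$, the Taylor polynomials of $f$ and $g$ equal $-t^n$ and $-t^m$. Therefore

$$H_k^g=0\ \ (k<m),\qquad H_m^g=-m!<0,\qquad H_j^f=0\ \ (j<n),\qquad H_n^f=-n!<0.$$

All hypotheses of Theorems 3.1 and 3.2 of [7] hold (the latter with $r=1$), and both conclusions fail.

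(b) Take $C=\{x:|x_2|\le x_1\}$, $f=\psi$, $g=0$ and $h=0$. Then $C$ is convex and $T_0C=C$. The derivatives of $f$ of order below $n$ vanish at $0$, and $f^{(n)}(0)(v)^n=n!\,a^n>0$ for every unit vector $v=(a,b)\in C$. Thus the hypotheses of Theorems 4.1 and 4.2 of [7] hold. However, $f$ vanishes at the feasible points $(t,t^2)$, $0<t\le1$, so $0$ is not a strict local Pareto minimum of any order.
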